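# On the Error Floor of the Running Subgradient Method for Sums of Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the constant-stepsize subgradient method on time-varying costs made of a smooth strongly convex term and a sum of Euclidean norms of affine maps with fixed matrices. For small stepsizes $\alpha$, and an optimizer that moves by at most $\sigma$ per sample, we prove that the worst-case asymptotic error has exact order $\alpha^{\theta}+\sigma/\alpha$. Here $\theta=2^{d-1}/(2^d-1)$, and $d$ is an explicit integer that describes how the row spaces of the matrices overlap. The constants depend on the matrices and on the curvature bounds. The best small stepsize thus gives an error of order $\sigma^{1/2}$ for $\ell_1$ regularization and $\sigma^{2/5}$ for the sparse group lasso. The known exponent $1/3$ is the limit as $d\to\infty$, and no fixed sum of norms attains it.

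## I. INTRODUCTION

A running method follows the optimizer of a time-varying problem by performing one iteration per sample. Simonetto and Leus [1] analyze two such methods for non-differentiable costs. The first is the running subgradient method
$$
x_{k+1}=x_k-\alpha g_k,\qquad g_k\in\partial f(x_k;t_k). \tag{1}
$$
If the optimizer moves by at most $\sigma$ per sample, their estimate gives an error floor $O(\sqrt\alpha+\sigma/\alpha)$, which becomes $O(\sigma^{1/3})$ after tuning $\alpha$. For structured costs, such as $\ell_1$-regularized ones, they turn to a running ADMM. Its guarantee needs a matrix of full row rank and a bound on the drift of the dual optimizer.

In this paper, we ask what the first method does on structured costs. We consider
$$
\min_{x\in\mathbb R^n} f(x;t):=\varphi(x;t)+\sum_{j=1}^J\mu_j(t)\,\|A_jx-b_j(t)\|, \tag{2}
$$
where $\varphi$ is smooth and strongly convex and $A_1,\dots,A_J$ are arbitrary fixed nonzero matrices. This covers $\ell_1$, group and total variation penalties. When the proximal mapping of the whole sum is available, the proximal gradient method has an error floor $O(\sigma)$ [2]. For overlapping terms, however, that mapping generally has no closed form, whereas (1) stays explicit.

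The term $\sqrt\alpha$ goes back to [3, Proposition 2.4], and the same cube-root tradeoff arises with stochastic gradients [4]. Bounds based on growth conditions give a radius $O(\alpha)$ around sharp minima, but still $O(\sqrt\alpha)$ under quadratic growth [5], [6]. For the $\ell_1$ norm, the static error can be removed by modifying the iteration [7]. The closest results concern polyhedral dynamics, which respond linearly to small cumulative perturbations [8]–[10]. This property fails for general convex functions [11].

We determine the order of the worst-case error floor of (1) on (2) as $\alpha\to0$, for every choice of the matrices. No rank condition and no bound on the dual drift is needed. The polyhedral case is a relative of [8]–[10]. To our knowledge, the fractional exponents and their characterization are new.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $R_j\subseteq\mathbb R^n$ is the row space of $A_j$. For $I\subseteq\{1,\dots,J\}$ we let $S_I=\sum_{j\in I}R_j$. The orthogonal projectors onto $S_I$ and $S_I^\perp$ are $Q_I$ and $P_I$. We set $M=\max_j\|A_j\|$, $f_k=f(\cdot;t_k)$ and $x_k^*=\arg\min f_k$. The positive constants $c,C$ may change from line to line. They never depend on $\alpha$, $\sigma$ or $k$.

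## II. PROBLEM FORMULATION AND MAIN IDEAS

We use the drift and smoothness assumptions of [1].

**Assumption 1:** For all $k\ge0$, $\|x_{k+1}^*-x_k^*\|\le\sigma$.

**Assumption 2:** For all $t$, the function $\varphi(\cdot;t)-\frac m2\|\cdot\|^2$ is convex, $\nabla\varphi(\cdot;t)$ is $L$-Lipschitz, and $\mu_j(t)\in[0,1]$. Here $0<m\le L$.

We do not assume globally bounded subgradients, which would contradict strong convexity on $\mathbb R^n$. For fixed matrices, $m$ and $L$, the worst-case error floor is
$$
E(\alpha,\sigma)=\sup\ \limsup_{k\to\infty}\|x_k-x_k^*\|.
$$
The supremum is over all costs (2) that satisfy both assumptions and all sequences that satisfy (1).

**Definition 1:** A *cascade* is a sequence of indices $j_1,\dots,j_\ell$ such that, for each $i\ge2$, the space $R_{j_i}$ is neither contained in nor orthogonal to $R_{j_1}+\dots+R_{j_{i-1}}$. Its *order* is
$$
1+\#\{i\ge2:\ \operatorname{rank}A_{j_i}\ge2\}.
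$$
We denote by $d\le n$ the largest order of a cascade, and we set
$$
\theta=\frac{2^{d-1}}{2^d-1}.
$$

Two informal ideas explain this exponent. First, overshooting a kink creates an oscillation of size $\alpha$. Second, a term of rank at least two that sees error components of sizes $\tau\ll T$ can transfer squared error from the small one to the large one, by about $\alpha\tau^2/T$ per step. A rank-one term cannot. Strong convexity removes about $\alpha\varepsilon^2$ per step when the total error is $\varepsilon$. Balancing these amounts along a cascade gives $\tau_1=\alpha$, $\tau_D^2/\tau_{D+1}=\varepsilon^2$ and $\tau_d=\varepsilon$, that is, $\varepsilon=\alpha^\theta$. A similar repeated squaring appears in Sturm's error bounds for linear matrix inequalities [12].

Both proofs use these scales, measured in units of $\alpha$. For $0<\alpha\le1$, let
$$
\Lambda=\alpha^{-1/(2^d-1)}\ge1,\qquad a_D=\Lambda^{2^{D-1}-1}.
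$$
The sequence $a_D$ is nondecreasing, and
$$
a_1=1,\quad a_{D+1}=\Lambda a_D^2,\quad \alpha a_d=\alpha^\theta,\quad a_{d+1}=1/\alpha,\quad \alpha/\Lambda=\alpha^{2\theta}. \tag{3}
$$

Finally, we call two indices *adjacent* if their row spaces are not orthogonal. Connectedness of index sets refers to this graph. Different connected components of a set $I$ span orthogonal subspaces.

## III. UPPER BOUND

We first isolate the only property of the cost that the upper bound uses.

**Lemma 1:** Let Assumption 2 hold, and let $e=x-x_k^*$. Every $g\in\partial f_k(x)$ can be written as $g=h+\sum_jA_j^Tu_j$, where
$$
h^Te\ge m\|e\|^2,\quad\|h\|\le L\|e\|,\quad\|u_j\|\le2,\quad u_j^TA_je\ge\tfrac12\|A_je\|\,\|u_j\|^2. \tag{4}
$$

**Proof:** Subtract from $g$ the optimality condition at $x_k^*$. Then $h$ is a difference of gradients of $\varphi$, and $u_j=\mu_j(s-s^*)$. Here $s$ and $s^*$ are subgradients of the norm at $w=A_jx-b_j$ and $w^*=A_jx_k^*-b_j$. Only the last inequality needs an argument.

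If $w\neq0$, then $s=w/\|w\|$ and $\|s^*\|\le1$, so
$$
(s-s^*)^Tw=\|w\|(1-s^Ts^*)\ge\tfrac12\|w\|\,\|s-s^*\|^2.
$$
The resulting inequality is trivial for $w=0$. Add the symmetric inequality for $w^*$, and use $\|w\|+\|w^*\|\ge\|A_je\|$ and $\mu_j\ge\mu_j^2$. ∎

Next we build a Lyapunov function that ignores small oscillations. It is a maximum of shifted quadratics, a device that we borrow from the theory of polyhedral hysteresis operators [9]. The new part is the choice of the shifts.

Fix $K\ge2\sqrt J$. For a nonempty connected set $I$, let $D(I)$ be the largest order of a cascade with indices in $I$, and let
$$
\omega(I)=K^{\dim S_I}\,\alpha\,a_{D(I)}.
$$
For an arbitrary set $I$, let $W(I)$ be the sum of $\omega^2$ over its components, with $W(\emptyset)=0$. Define
$$
V(y)=\max_I\big\{\|P_Iy\|^2+W(I)\big\}.
$$
The function $\sqrt V$ is 1-Lipschitz, and by (3),
$$
\|y\|^2\le V(y)\le\|y\|^2+JK^{2n}\alpha^{2\theta}. \tag{5}
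$$

The matrix $A_j$ is injective on $P_IR_j$, because $z=P_IA_j^Tv$ implies $\|z\|^2=v^TA_jz$. Hence there is $c_0>0$, depending only on the matrices, such that $\|A_jz\|\ge c_0\|z\|$ for all $I$, $j$ and $z\in P_IR_j$.

**Lemma 2:** Let $I$ attain the maximum in $V(y)$. Then $\|Q_Iy\|^2\le JK^{2n}\alpha^{2\theta}$. Moreover, for each $j$ with $R_j\not\subseteq S_I$ there are numbers $\tau\ge0$ and $T\ge K\max\{\alpha,\tau\}$ such that:

(i) $\|A_jQ_Iy\|\le M\sqrt J\,\tau$ and $\|A_jP_Iy\|\ge c_0T/2$;

(ii) either $\tau\ge\alpha$, or $\tau=0$ and $A_jQ_I=0$;

(iii) if $\operatorname{rank}A_j\ge2$, then $\tau^2/T\le K^{2n}\alpha^{2\theta}$.

**Proof:** Comparing $I$ with $\emptyset$ in the maximum gives $\|Q_Iy\|^2\le W(I)$, and the first claim follows.

Let $I_1,\dots,I_r$ be the components of $I$ that contain an index adjacent to $j$. Then $I'=\{j\}\cup I_1\cup\dots\cup I_r$ is a component of $I\cup\{j\}$. Set $T=\omega(I')$ and $\tau=\max_l\omega(I_l)$, with $\tau=0$ if $r=0$. We have $\dim S_{I'}\ge1$, $\dim S_{I'}>\dim S_{I_l}$ and $D(I')\ge D(I_l)$, so $T\ge K\max\{\alpha,\tau\}$. Since $A_jQ_I=A_j\sum_lQ_{I_l}$, claim (ii) holds.

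Comparing $I$ with $I\setminus I_l$ gives $\|Q_{I_l}y\|\le\omega(I_l)$, which proves the first half of (i). Comparing $I$ with $I\cup\{j\}$ shows that $z=(P_I-P_{I\cup\{j\}})y$ satisfies
$$
\|z\|^2\ge T^2-J\tau^2\ge T^2/4.
$$
As $z\in P_IR_j$ and $A_jP_Iy=A_jz$, the second half follows.

For (iii), we may assume $\tau=\omega(I_l)$ for some $l$. Take a cascade in $I_l$ of order $D=D(I_l)$. If its span $S$ is smaller than $S_{I_l}$, connectedness gives two adjacent indices of $I_l$, one with row space inside $S$ and one not. The latter can be appended. We may therefore assume that the cascade spans $S_{I_l}$. Appending $j$ then shows that $D(I')\ge D+1$. By (3),
$$
\tau^2/T\le K^{2n}\alpha\,a_D^2/a_{D+1}=K^{2n}\alpha^{2\theta}.\qquad∎
$$

**Theorem 1:** Let Assumptions 1 and 2 hold. There are $\alpha_0,C>0$, depending only on the matrices, $m$ and $L$, such that for all $0<\alpha\le\alpha_0$ and $\sigma\ge0$,
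$$
E(\alpha,\sigma)\le C\alpha^\theta+\frac{4\sigma}{m\alpha}.
$$

**Proof:** We use twice the following fact, valid for $0<\gamma\le1$ and $r_k,\rho\ge0$:
$$
r_{k+1}\le\sqrt{(1-\gamma)r_k^2+\gamma\rho^2}+\sigma\quad\Longrightarrow\quad\limsup_k r_k\le\rho+2\sigma/\gamma. \tag{6}
$$
Indeed, the square root is at most $\rho$ if $r_k\le\rho$, and at most $r_k-\gamma(r_k-\rho)/2$ otherwise. Hence $(r_{k+1}-\rho)_+\le(1-\gamma/2)(r_k-\rho)_++\sigma$.

Set $G=2JM$ and $B=M(\sqrt J+L+G)$, and choose
$$
\alpha_0=\min\Big\{1,\frac m{4L^2},\frac m{16G^2}\Big\},\qquad K=\max\Big\{2\sqrt J,\frac{8B}{c_0},\frac{16JM^2}{c_0}\Big\}.
$$
Write $e=x_k-x_k^*$, $g=g_k$ and $y=e-\alpha g$. The next error $x_{k+1}-x_{k+1}^*$ is within $\sigma$ of $y$.

*Step 1: a rough bound.* By (4),
$$
\|y\|^2\le(1-\alpha m)\|e\|^2+2\alpha^2G^2.
$$
So (6) bounds the limiting error by $\rho_0+2\sigma/(m\alpha)$, where $\rho_0=G\sqrt{2\alpha/m}$. If $\rho_0\le2\sigma/(m\alpha)$, we are done. Otherwise the limiting error is at most $2\rho_0<1$. For all large $k$ we then have $\|e\|\le1$ and
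$$
\|y-e\|\le(L+G)\alpha. \tag{7}
$$

*Step 2: the norm terms.* Let $I$ attain the maximum in $V(y)$, and write $P=P_I$ and $Q=Q_I$. Call $j$ *free* if $R_j\not\subseteq S_I$. For the other indices, $PA_j^T=0$. For a free $j$, Lemma 2(i)–(ii) and (7) give
$$
\|A_jQe\|\le B\tau\le c_0T/8,\qquad\|A_jPe\|\ge c_0T/2-B\alpha\ge3c_0T/8.
$$
Therefore
$$
\|A_je\|\ge c_0T/4\ge\max\big\{2\|A_jQe\|,\ 4JM^2\alpha\big\}. \tag{8}
$$
We claim that
$$
u_j^TA_jPe\ge\tfrac14\|A_je\|\,\|u_j\|^2-C\alpha^{2\theta}. \tag{9}
$$
If $A_j$ has rank one, then $A_jPe=\nu A_je$ with $\nu\ge1/2$ by (8), and (9) follows from (4). If the rank is at least two, (4) gives
$$
u_j^TA_jPe\ge\tfrac12\|A_je\|\|u_j\|^2-B\tau\|u_j\|\ge\tfrac14\|A_je\|\|u_j\|^2-\frac{B^2\tau^2}{\|A_je\|}.
$$
The last term is at most $C\alpha^{2\theta}$ by (8) and Lemma 2(iii).

*Step 3: the decrease of $V$.* By Lemma 2 and (7), $\|Qe\|\le C\alpha^\theta$. Hence
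$$
h^TPe\ge m\|e\|^2-L\|e\|\|Qe\|\ge\tfrac m2\|e\|^2-C\alpha^{2\theta}. \tag{10}
$$
Since $V(e)\ge\|Pe\|^2+W(I)$, we have
$$
V(y)-V(e)\le-2\alpha g^TPe+\alpha^2\|Pg\|^2,
$$
where
$$
\|Pg\|^2\le2L^2\|e\|^2+2JM^2\sum_{j\text{ free}}\|u_j\|^2.
$$
Insert (9) and (10). The coefficient of $\|u_j\|^2$ is $2JM^2\alpha^2-\frac\alpha2\|A_je\|$, which is nonpositive by (8). The coefficient of $\|e\|^2$ is $2\alpha^2L^2-\alpha m\le-\alpha m/2$. Together with (5), this yields
$$
V(y)\le(1-\alpha m/2)V(e)+C\alpha^{1+2\theta}.
$$
Now apply (6) to $r_k=\sqrt{V(x_k-x_k^*)}$, with $\gamma=\alpha m/2$. ∎

Since $\theta>1/2$, Theorem 1 improves the term $\sqrt\alpha$ for every fixed sum of norms. We show next that its exponent cannot be raised for any choice of the matrices.

## IV. LOWER BOUND

We first remove the stepsize and the strong convexity from the dynamics. A *move with index $j$* takes $y\in\mathbb R^n$ to $y+A_j^Tu$, where
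$$
\|u\|\le1,\qquad2u^TA_jy+\|A_jy\|\,\|u\|^2\le0. \tag{11}
$$
Sequences of moves will be turned into runs of (1) in the proof of Theorem 2. Three properties follow directly from (11).

(a) The negative of a sequence of moves is a sequence of moves.

(b) Moves with indices in $I$ neither depend on nor change $P_Iy$.

(c) Suppose that $u^TA_jy'\le-p_1<0$ and $\|A_jy'\|\le p_2$ for all $y'$ on the segment from $y$ to $y+A_j^Tu$. Then this segment can be traversed in $N$ equal moves, for any integer $N\ge\max\{\|u\|,\ p_2\|u\|^2/(2p_1)\}$.

**Lemma 3:** Any $y\in S_I$ can be brought to $0$ in at most $C(1+\|y\|)$ moves with indices in $I$.

**Proof:** We first show, by induction on $|I|$, that $|I|$ moves suffice when $\|y\|\le r_I$, for some $r_I>0$. The case $y=0$, which includes $I=\emptyset$, is trivial. Otherwise write $y=\sum_{j\in I}A_j^Tv_j$ with $\|v_j\|\le C\|y\|$. Some $j$ satisfies $v_j^TA_jy\ge\|y\|^2/|I|$. For small $\|y\|$, the vector $u=-v_j$ then satisfies (11). This move leads to a point of $S_{I\setminus\{j\}}$ of norm at most $C\|y\|$, which completes the induction.

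If $\|y\|>r_I$, choose $j\in I$ with $\|A_jy\|\ge c\|y\|$. Take
$$
u=-\nu A_jy/\|A_jy\|,\qquad\nu=\min\{1,\|A_jy\|/M^2\}.
$$
This move satisfies (11) and lowers $\|y\|^2$ by at least $\nu\|A_jy\|$. It therefore lowers $\|y\|$ by at least $c\nu/2$, which is bounded away from zero while $\|y\|>r_I$. ∎

Call a fixed vector $v\in S_I$ *$(I,D)$-attainable* if there is a constant $C_v$ such that, for every $\Lambda\ge1$, the point $a_Dv$ can be reached from $0$ in at most $C_va_{D+1}$ moves with indices in $I$.

**Lemma 4:** If $I$ is connected and some nonzero vector is $(I,D)$-attainable, then the $(I,D)$-attainable vectors span $S_I$.

**Proof:** Let $U$ be their span. Suppose that $j\in I$ and $R_j\not\perp U$, so that $A_jv\ne0$ for some attainable $v$. Consider the vectors $u$ with
$$
u^TA_j(v+\nu A_j^Tu)<0\quad\text{for all }\nu\in[0,1].
$$
They form an open set, which contains the small negative multiples of $A_jv$. For each such $u$, property (c) takes $a_Dv$ to $a_D(v+A_j^Tu)$ in $O(a_D)$ moves. So $v+A_j^Tu$ is attainable, and hence $R_j\subseteq U$.

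Since $\{0\}\neq U\subseteq S_I$, this applies to at least one $j\in I$. By connectedness, it applies to all of them. ∎

The next lemma carries out the transfer from one scale to the next.

**Lemma 5:** Suppose that the $(I,D)$-attainable vectors span $S_I$. Let $\operatorname{rank}A_j\ge2$, with $R_j$ neither contained in nor orthogonal to $S_I$. Then some nonzero vector is $(I\cup\{j\},D+1)$-attainable.

**Proof:** Write $A=A_j$ and $P=P_I$. The subspaces $AS_I$ and $APR_j$ are nonzero. Their sum is the range of $A$, which has dimension at least two. So there are $v_0\in S_I$ and $z\in PR_j$ with $Av_0$ and $Az$ linearly independent.

Choose $u_0$ with $u_0^TAz=0$ and $u_0^TAv_0\ne0$. By the spanning hypothesis, $u_0^TAv\neq0$ for some attainable $v$. After rescaling $u_0$,
$$
u_0^TAz=0,\qquad u_0^TAv=-1. \tag{12}
$$
Also choose $u_1$ with $PA^Tu_1=z$. None of these vectors depends on $\Lambda$.

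For a constant $\eta\in(0,1]$ to be fixed below, set
$$
\tau=a_D,\qquad T=a_{D+1},\qquad q=\lceil T^2/\tau^2\rceil,\qquad\delta=\eta^2T/q\le\eta^2\tau^2/T.
$$
For $0\le i\le2q$, define points of $S_I^\perp$ by
$$
y_i=i\delta z\quad(i\text{ even}),\qquad y_i=i\delta z+\eta\tau PA^Tu_0\quad(i\text{ odd}).
$$
We pass from $y_i$ to $y_{i+1}$ in three stages, with $s=(-1)^i$.

1. Go to $y_i+s\tau v$. By (a), (b) and attainability, this takes $O(T)$ moves.
2. Traverse the segment with displacement $A^Tu$, where $u=s\eta\tau u_0+\delta u_1$.
3. Remove the component in $S_I$, which has size $O(\tau)$. By Lemma 3 and (b), this takes $O(\tau)$ moves. It ends at $y_i+PA^Tu=y_{i+1}$.

To justify stage 2, note that $\|u\|\le C\eta\tau$. Each point of the segment has the form $y'=i\delta z+s\tau v+\xi$, with $\|\xi\|\le C\eta\tau$ and $\|y'\|\le CT$. These constants do not depend on $\eta$. By (12),
$$
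u^TAy'\le-\eta\tau^2+C\eta^2\tau^2+C\delta T\le-\eta\tau^2+C\eta^2\tau^2.
$$
Fix $\eta$ so that the right side is at most $-\eta\tau^2/2$. By (c), stage 2 then takes $O(T)$ moves.

We thus reach $y_{2q}=2\eta^2Tz$ from $y_0=0$ in $O(qT)=O(T^3/\tau^2)$ moves. By (3), $T^3/\tau^2=\Lambda T^2=a_{D+2}$. Hence $2\eta^2z$ is $(I\cup\{j\},D+1)$-attainable. ∎

**Theorem 2:** There is $c>0$, depending only on the matrices and $m$, such that for all $0<\alpha\le\min\{1,1/(2m)\}$ and $\sigma\ge0$,
$$
E(\alpha,\sigma)\ge\max\Big\{c\,\alpha^\theta,\ \frac{\sigma}{m\alpha}\Big\}.
$$
Both bounds hold already for costs with $\mu_j=1$, $b_j=0$ and $\nabla^2\varphi=m\,\mathrm{Id}$. The first holds with a constant optimizer.

**Proof:** Take a cascade $j_1,\dots,j_\ell$ of order $d$. Each of its initial segments is connected. A single move from $0$ shows that some nonzero vector is $(\{j_1\},1)$-attainable. Appending a rank-one index preserves attainability with the same $D$. Appending an index of higher rank raises $D$ by one, by Lemmas 4 and 5.

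Hence, for a fixed $v\ne0$, the point $a_dv$ is reached in $N\le Ca_{d+1}=C/\alpha$ moves. Lemma 3 closes this path into a loop
$$
y_0=0,\ \dots,\ y_N=a_dv,\ \dots,\ y_{N'}=0,\qquad y_{k+1}=y_k+A_{j(k)}^Tu_k.
$$

Let $\lambda=1-\alpha m$ and $x_k=\alpha\lambda^ky_k$. Let $s_{j,k}=A_jx_k/\|A_jx_k\|$, with $s_{j,k}=0$ if $A_jx_k=0$. For $0\le k<N'$, put
$$
s^*_{j,k}=s_{j,k}+\lambda^{k+1}u_k\ \text{ if }j=j(k),\qquad s^*_{j,k}=s_{j,k}\ \text{ otherwise}.
$$
Condition (11) gives $\|s_{j(k),k}+u_k\|\le1$. By convexity of the unit ball, $\|s^*_{j,k}\|\le1$. Therefore
$$
f_k(x)=\tfrac m2\|x\|^2+\sum_j\big(\|A_jx\|-(s^*_{j,k})^TA_jx\big)
$$
has the form (2) and is minimized at $0$. The vector $g_k=mx_k-\lambda^{k+1}A_{j(k)}^Tu_k$ belongs to $\partial f_k(x_k)$, and $x_k-\alpha g_k=x_{k+1}$.

Since $x_{N'}=x_0$, we can repeat the construction periodically. Once per period, the error equals
$$
\|x_N\|=\lambda^N\alpha^\theta\|v\|\ge e^{-2mC}\|v\|\,\alpha^\theta.
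$$

For the second bound, take a unit vector $z$ with $A_jz\ne0$ for all $j$, and let $s_j=A_jz/\|A_jz\|$. Set $x_k=(1+k\sigma)z$, $x_k^*=x_k+\frac{\sigma}{m\alpha}z$, and
$$
f_k(x)=\tfrac m2\|x-x_k^*\|^2+\sum_j\big(\|A_jx\|-s_j^TA_jx\big).
$$
The sum is nonnegative, and it vanishes together with its gradient on the open ray through $z$. So $x_k^*$ is the optimizer, (1) holds, and the error is $\sigma/(m\alpha)$ at every step.

In both constructions, linear interpolation between samples gives a cost that is continuous in $t$. ∎

**Corollary 1:** Under Assumptions 1 and 2, for fixed matrices, $m$ and $L$,
$$
\inf_{0<\alpha\le\alpha_0}E(\alpha,\sigma)=\Theta\Big(\sigma^{\,2^{d-1}/(3\cdot2^{d-1}-1)}\Big)\qquad\text{as }\sigma\to0.
$$

**Proof:** By Theorems 1 and 2, $E(\alpha,\sigma)$ is within constant factors of $\max\{\alpha^\theta,\sigma/\alpha\}$. This maximum is smallest at $\alpha=\sigma^{1/(1+\theta)}$. ∎

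The possible tracking exponents are thus $1/2,\ 2/5,\ 4/11,\ 8/23,\dots$, and they decrease to $1/3$. These are asymptotic statements for fixed matrices. In particular, the constant in our proof of Theorem 1 contains the factor $K^n$.

## V. EXAMPLES

### A. Polyhedral and $\ell_1$ regularization

If all the matrices have rank one, then $d=1$. The error floor has order $\alpha+\sigma/\alpha$, and its tuned value has order $\sqrt\sigma$. This covers $\|Ax\|_1$ for every nonzero matrix $A$, including the fused lasso and anisotropic total variation.

The same upper bound holds when the sum in (2) is replaced by $\max_i\{v_i^Tx-b_i(t)\}$, with finitely many fixed slopes $v_i$. Indeed, a difference of its subgradients at $x$ and $x_k^*$ is a convex combination of vectors $v_i-v_l$ that satisfy $(v_i-v_l)^T(x-x_k^*)\ge0$. So (4) holds with the nonzero rows $(v_i-v_l)^T$ as matrices.

For the $\ell_1$ example of [1], a direct argument gives explicit constants.

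**Proposition 1:** Let $f(x;t)=\varphi(x;t)+\mu(t)\|x\|_1$, with $0\le\mu(t)\le\bar\mu$ and $\varphi$ as in Assumption 2. Under Assumption 1, for $0<\alpha\le1/L$,
$$
\limsup_k\|x_k-x_k^*\|\le\Big(2+\frac{4L}m\Big)\bar\mu\sqrt n\,\alpha+\frac\sigma{m\alpha}.
$$

**Proof:** With $e=x_k-x_k^*$, write $g_k=He+u$. Here $|u_i|\le2\bar\mu$, $u_ie_i\ge0$, and $H$ is symmetric with spectrum in $[m,L]$. (Take an averaged Hessian of $\varphi$, or a limit of averaged Hessians of mollifications.)

Let $\mathcal B=[-2\alpha\bar\mu,2\alpha\bar\mu]^n$, let $\tilde e=e-\alpha u$, and let $p$ be the projection of $\tilde e$ onto $\mathcal B$. Checking each coordinate gives $\|\tilde e-p\|\le\operatorname{dist}(e,\mathcal B)$. Moreover,
$$
e-\alpha g_k-p=(\mathrm{Id}-\alpha H)(\tilde e-p)-\alpha Hp-\alpha^2Hu.
$$
So $r_k=\operatorname{dist}(x_k-x_k^*,\mathcal B)$ satisfies
$$
r_{k+1}\le(1-\alpha m)r_k+4\alpha^2L\bar\mu\sqrt n+\sigma.
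$$
Sum the geometric series and add the radius $2\alpha\bar\mu\sqrt n$ of $\mathcal B$. ∎

### B. Group sparsity and isotropic total variation

Let each $A_j$ select a group of coordinates, and suppose that any two groups are nested or disjoint. A cascade is then a strictly increasing chain of groups, and $d$ is the largest number of groups in such a chain.

| Penalty | $d$ | Order of $E(\alpha,0)$ | Order of the tuned floor |
|---|---|---|---|
| $\ell_1$, or disjoint groups | 1 | $\alpha$ | $\sigma^{1/2}$ |
| $\ell_1$ plus disjoint groups, not all singletons | 2 | $\alpha^{2/3}$ | $\sigma^{2/5}$ |
| Three strictly nested levels | 3 | $\alpha^{4/7}$ | $\sigma^{4/11}$ |

The second row is the sparse group lasso. Each of its two penalties has $\theta=1$ on its own, while their sum has $\theta=2/3$.

Now consider isotropic total variation on an $N\times N$ image. Its terms are
$$
\|(x_{i+1,l}-x_{i,l},\ x_{i,l+1}-x_{i,l})\|,\qquad1\le i,l<N,
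$$
and each has rank two. In lexicographic order, term $(i,l)$ is the first to involve pixel $(i+1,l)$. Every term after the first is adjacent to term $(i,l-1)$ or $(i-1,l)$. The terms therefore form a cascade, and $d=(N-1)^2$. The tracking exponent tends to $1/3$ as $N$ grows, whereas it equals $1/2$ for the anisotropic version at every size.

## VI. A TIME-INVARIANT EXAMPLE

The costs in Theorem 2 have a linear term that may change quickly, as Assumption 1 permits. For nested groups, the exponent $\theta$ already appears for a single fixed cost. Let $n=d\ge2$, let $x^{(j)}$ denote the $j$-th coordinate, and define
$$
f(x)=\tfrac m2\|x\|^2+\sum_{j=1}^d\big\|(x^{(1)},\dots,x^{(j)})\big\|-\sum_{j=2}^dx^{(j)}. \tag{13}
$$
Since $f(x)\ge\frac m2\|x\|^2$, the optimizer is $0$.

**Proposition 2:** For $0<\alpha\le\min\{1,1/m\}$, the method (1) applied to (13) has a two-periodic orbit $(\pm\xi_1,\xi_2,\dots,\xi_d)$ with $\alpha/2\le\xi_1\le d\alpha$ and $\|\xi\|\ge c\alpha^\theta$.

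**Proof:** For $s>0$, let $\xi(s)$ minimize $f$ subject to $x^{(1)}=s$. This point depends continuously on $s$. The cost is differentiable there, and $1\le\partial_1f(\xi(s))\le d+ms$. By the intermediate value theorem, $\alpha\,\partial_1f(\xi(s))=2s$ for some $s\in[\alpha/2,d\alpha]$. At $\xi=\xi(s)$, one step flips the first coordinate and fixes the others. Since $f$ is even in $x^{(1)}$, the orbit is two-periodic.

Let $r_l=\|(\xi_1,\dots,\xi_l)\|$ and $\rho=r_d$. We may assume $\rho\le1$, and we set $r_{d+1}=1$. For $2\le l\le d$, stationarity reads $\xi_l(m+\sum_{j=l}^d1/r_j)=1$. Thus $\xi_l>0$, and
$$
\frac{r_{l-1}^2}{2r_l^2}\le1-\frac{\xi_l}{r_l}=\xi_l\Big(m+\sum_{j=l+1}^d\frac1{r_j}\Big)\le(m+d)\frac{r_l}{r_{l+1}}.
$$
So $r_{l-1}^2/r_l\le2(m+d)\,r_l^2/r_{l+1}$. Iterating gives $r_l^2/r_{l+1}\le C\rho^2$ for all $l$.

The numbers $q_l=r_l/(C\rho^2)$ therefore satisfy $q_{l+1}\ge q_l^2$. Hence
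$$
\frac1{C\rho}=q_d\ge q_1^{2^{d-1}}\ge\Big(\frac\alpha{2C\rho^2}\Big)^{2^{d-1}},
$$
which gives $\rho\ge c\alpha^\theta$. ∎

This orbit avoids all kinks, so it does not depend on how subgradients are selected. Its time average is $(0,\xi_2,\dots,\xi_d)$, whose norm is at least $c\alpha^\theta-d\alpha$. Averaging the iterates therefore does not improve the order of the error.

For general matrices, we have not determined whether the exponent improves when the cost is time-invariant, or when the dual optimizer is also required to drift slowly.
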